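# Losing long time scales to synaptic drift in symmetric linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear network of $N$ neurons with strong, random, symmetric connections can be slow without being tuned: it is enough to forbid instability or to penalize activity. Chen and Bialek found this for frozen connections, and proposed that such networks arise from Langevin dynamics of the synapses, with a time constant $\tau_M$. We ask how slow the network is while these dynamics are running. Fix a supercritical interaction strength, let $1\ll\tau_M\ll N^5$, and let the penalty on activity be zero or $O(\tau_M^{-3/5})$. We prove that the correlation time grows as $\tau_M^{2/5}$ and the mean-square activity as $\tau_M^{1/5}$. We identify the limiting correlation function, and for a hard stability wall we solve for the limiting response explicitly. A critically tuned Gaussian network is known to hold its response for a time of order $\tau_M^{2/3}$, so drift reverses the ranking of tuned and untuned networks.

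## I. Introduction

A network can hold information for seconds even though its neurons forget within milliseconds. In a linear model this requires eigenvalues of the connection matrix to lie very close to the threshold of instability. But synapses fluctuate, even when nothing is being learned [1]. A mechanism for long time scales has to work while the matrix is changing.

Chen and Bialek [2] compared three ensembles of symmetric matrices. In the Gaussian ensemble, the longest time scale is of order $N^{2/3}$, and only if the interaction strength is tuned to a critical value. If unstable matrices are excluded, every supercritical strength gives the much longer time $N^2$. If the mean-square activity is penalized with a small multiplier $\xi$, the time scale is $\xi^{-2/3}$. They also wrote down a Langevin equation for the synapses that samples the last ensemble. All of these time scales, however, are computed from the eigenvalues of one frozen matrix. Do they survive the dynamics that generate the matrix?

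The closest earlier results concern couplings that are Gaussian processes. For symmetric couplings, the large-$N$ response obeys Kraichnan's equation, which Guionnet and Mazza solved for exponentially correlated entries [3]. Ferraro and collaborators solved the mean-field theory for independent entries, and found that fluctuations can stabilize a large system [4]. These calculations rely on Gaussian statistics, which a stability wall destroys. We use rotation invariance instead. This leads to an operator of the type that Marchesini and Onofri found in the adjoint sector of matrix quantum mechanics [5], whose spectral problem has been solved for the inverted oscillator [6]. The same kernel governs the eigenvectors of Dyson Brownian motion [7].

Here we derive this description rigorously near a hard or weak wall, for supercritical networks with $1\ll\tau_M\ll N^5$, and we solve it for the hard wall. The wall makes a frozen network slow by crowding its eigenvalues together. The same crowding makes the eigenvectors rotate quickly when the synapses move.

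## II. Setup

Write $A=I-M$, where $M$ is the real symmetric connection matrix. In units of the relaxation time of one neuron, the activity obeys
$$
\dot x=-A(t)x+\eta,\qquad \mathbb E\,\eta_i(t)\eta_j(t')=2\delta_{ij}\delta(t-t'). \tag{1}
$$
The constrained ensembles of Ref. [2] are
$$
P(A)\propto e^{-N\operatorname{Tr}u(A)}\,\mathbf 1_{A>0},\qquad u(\alpha)=\frac{(\alpha-1)^2}{2c^2}+\frac{\xi}{\alpha}. \tag{2}
$$
We keep the names used there. Model 2, the hard wall, has $\xi=0$. Model 3 has $\xi>0$. Model 1 has $\xi=0$ and no positivity constraint.

The synapses follow the Langevin equation of Ref. [2],
$$
dA=-\frac{c^2}{\tau_M}u'(A)\,dt+\sqrt{\frac{2c^2}{N\tau_M}}\,dB. \tag{3}
$$
Here $B$ is standard Brownian motion on symmetric matrices with the Frobenius norm, independent of $\eta$. In Model 2 the process is reflected normally at the boundary of the cone $A>0$. We take $(A,x)$ to be stationary, and $\mathbb E$ averages over both noises.

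Let $U(t)$ be the propagator of Eq. (1) from time $0$ to time $t$. The response and correlation functions are
$$
\chi(t)=\frac1N\,\mathbb E\operatorname{Tr}U(t),\qquad C(t)=\frac1N\,\mathbb E\,x(t)\cdot x(0).
$$
The mean-square activity is $\mu=C(0)$, and the correlation time is $\tau_{\rm corr}=\mu^{-1}\int_0^\infty C(t)\,dt$.

Fix $c>c_{\rm crit}=1/\sqrt2$. In Model 2, the spectral distribution of $A$ converges weakly in probability to the Dean–Majumdar density [8, 9],
$$
\rho(\alpha)=\frac{l-2+2\alpha}{2\pi c^2}\sqrt{\frac{l-\alpha}{\alpha}}\quad(0<\alpha<l),\qquad l=\tfrac23\left(1+\sqrt{1+6c^2}\right). \tag{4}
$$
Near the wall, $\rho\simeq a/(\pi\sqrt\alpha)$, where $a=\sqrt l\,(l-2)/2c^2>0$. In this notation, the spectral gap found in Ref. [2] for Model 3 at small $\xi$ is $g_0=(\xi/2a)^{2/3}$.

### A. Frozen vs. drifting connections

A rough estimate suggests the right units. Under Eq. (3), modes with decay rates $\alpha_i$ and $\alpha_j$ mix at a rate $c^2/[N\tau_M(\alpha_i-\alpha_j)^2]$. A mode with decay rate of order $g$ has about $Na\sqrt g$ partners at a distance of order $g$. It leaks into them at a rate of order $c^2a\,g^{-3/2}/\tau_M$. Balancing leakage against decay leads us to define
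$$
g=\left(\frac{c^2a}{2\tau_M}\right)^{2/5},\qquad n=Na\sqrt g,\qquad K=A/g. \tag{5}
$$
The number of slow modes is of order $n$. We write $k_1,\dots,k_N$ for the eigenvalues of $K$.

To make this exact, consider matrix-valued functions that are covariant, meaning $F(OKO^{\mathsf T})=OF(K)O^{\mathsf T}$ for all orthogonal $O$. Such a function is diagonal in the eigenbasis of $K$, with entries $f_i(k_1,\dots,k_N)$. We use the inner product $\langle F,G\rangle=n^{-1}\mathbb E\operatorname{Tr}FG$, and define an operator $\mathcal D_N$ by its quadratic form,
$$
\langle F,\mathcal D_NF\rangle=\frac1{n^2}\,\mathbb E\left[\sum_{i\ne j}\left(\frac{f_i-f_j}{k_i-k_j}\right)^2+2\sum_{i,j}\left(\frac{\partial f_i}{\partial k_j}\right)^2\right]. \tag{6}
$$
The first sum describes the rotation of eigenvectors, and the second the motion of eigenvalues. Put $H_N=K+\mathcal D_N$ and $\widetilde H_N=K+\frac12\mathcal D_N$. Appendix A shows that at finite $N$
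$$
\chi(t/g)=a\sqrt g\,\langle I,e^{-tH_N}I\rangle,\qquad
C(t/g)=\frac a{\sqrt g}\,\langle I,e^{-tH_N}\widetilde H_N^{-1}I\rangle. \tag{7}
$$

## III. Time scales for ensembles with drifting synapses

### A. Model 1: the tuned Gaussian network

This case is known, and serves as our point of comparison. As $N\to\infty$, the function $e^t\chi(t)$ solves Kraichnan's equation with kernel $ve^{-t/\tau_M}$, where $v=c^2/2$. By Proposition 4.2 of Ref. [3], its exponential growth rate is $2\sqrt v-\beta\tau_M^{-2/3}+O(\tau_M^{-1})$, with $\beta>0$ depending only on $v$. At $c=c_{\rm crit}$ we have $2\sqrt v=1$, so the response lasts for a time of order $\tau_M^{2/3}$.

### B. Models 2 and 3: the scaling limit

We keep $c>c_{\rm crit}$ fixed, and let $\tau_M$ and $\xi$ depend on $N$ so that
$$
N\to\infty,\qquad \tau_M\to\infty,\qquad \tau_M/N^5\to0,\qquad g_0/g\to b\in[0,\infty). \tag{8}
$$
The two conditions on $\tau_M$ say that $g\to0$ and $n\to\infty$. The range ends where $1/g$ reaches the frozen time scale $N^2$. Model 2 has $b=0$.

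The limit is described by the measure and the quadratic form
$$
\nu_b(dk)=\frac{(k+2b)\sqrt{k-b}}{\pi k^2}\,\mathbf 1_{k>b}\,dk,\qquad
\mathcal E(f)=\iint f[k,k']^2\,\nu_b(dk)\,\nu_b(dk'), \tag{9}
$$
where $f[k,k']=(f(k)-f(k'))/(k-k')$. Let $\mathcal V$ be the Hilbert space of all $f$ for which $\|f\|_{\mathcal V}^2=\int(1+k)f^2\,d\nu_b+\mathcal E(f)$ is finite. Let $H$ and $\widetilde H$ be the operators on $L^2(\nu_b)$ with form domain $\mathcal V$ and forms
$$
\int kf^2\,d\nu_b+\mathcal E(f)\qquad\text{and}\qquad\int kf^2\,d\nu_b+\tfrac12\mathcal E(f).
$$
The constant function $1$ is not in $L^2(\nu_b)$, but $f\mapsto\int f\,d\nu_b$ is continuous on $\mathcal V$. We may therefore define
$$
\mathcal X_b(t)=\langle1,e^{-tH}1\rangle\quad(t>0),\qquad
\mathcal C_b(t)=\langle1,e^{-tH}\widetilde H^{-1}1\rangle\quad(t\ge0).
$$

**Theorem 1.** *In the limit (8),*
$$
\frac{\chi(t/g)}{a\sqrt g}\to\mathcal X_b(t)\ \text{ for each }t>0,\qquad
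\frac{\sqrt g}{a}\,C(t/g)\to\mathcal C_b(t)\ \text{ uniformly in }t\ge0,
$$
*and*
$$
g\,\tau_{\rm corr}\to T_b=\frac1{\mathcal C_b(0)}\int_0^\infty\mathcal C_b(t)\,dt\in(0,\infty).
$$
*The spectrum of $H$ is discrete. If $E_b$ is its lowest eigenvalue, then $\mathcal X_b(t)$ and $\mathcal C_b(t)$ are asymptotic to positive multiples of $e^{-E_bt}$ as $t\to\infty$. There is an absolute constant $\kappa>0$ such that*
$$
E_b\ge\kappa(1+b),\qquad T_b\le\sqrt2/E_b.
$$
*As $b\to\infty$, we have $E_b/b\to1$ and $bT_b\to1/3$.*

Thus $\tau_{\rm corr}$ is of order $\tau_M^{2/5}$ and $\mu$ is of order $\tau_M^{1/5}$. We call $\tau_{\max}=1/(gE_b)$ the longest time scale, with the understanding that the limit (8) is taken before $t\to\infty$.

At large $b$ we recover the frozen results of Ref. [2], namely $\tau_{\max}\simeq1/g_0\simeq3\tau_{\rm corr}$. Once $\xi$ falls below $\tau_M^{-3/5}$, however, neither weakening the penalty nor adding neurons changes the order of the time scales. Only the first sum in Eq. (6) survives in Eq. (9), so this saturation is due to the rotation of eigenvectors.

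### C. Exact solution at the hard wall

For real $s$, define
$$
J_m(s)=\int_\gamma w^m\exp\left(-\frac{w^5}5+\frac{sw^3}3\right)dw,
$$
where $\gamma$ runs from $+\infty$ to $e^{2\pi i/5}\infty$ inside the half-plane $\operatorname{Re}w>0$.

**Theorem 2.** *For $b=0$, the Laplace transform of the limiting response is*
$$
\int_0^\infty e^{-st}\mathcal X_0(t)\,dt=\frac{\operatorname{Im}\big[J_1(s)\overline{J_{-2}(s)}\big]}{\operatorname{Im}\big[J_2(s)\overline{J_{-2}(s)}\big]}. \tag{10}
$$
*The right side extends to a meromorphic function of $s$, whose rightmost pole is $-E_0$. Moreover,*
$$
\mathcal C_0(0)=\frac{1+\sqrt5}2\left(\frac25\right)^{1/5}\frac{\Gamma(2/5)}{\Gamma(3/5)}. \tag{11}
$$

Numerical evaluation gives $E_0\approx0.732$ and $\mathcal C_0(0)\approx2.007$. For the hard wall, therefore,
$$
\tau_{\max}\approx1.37\left(\frac{2\tau_M}{c^2a}\right)^{2/5},\qquad
\mu\approx2.01\,a\left(\frac{2\tau_M}{c^2a}\right)^{1/5}. \tag{12}
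$$

## IV. Discussion

With frozen synapses, a network pressed against a hard wall is slower than a critically tuned one, $N^2$ against $N^{2/3}$. In large networks with slowly drifting synapses the order is reversed, $\tau_M^{2/5}$ against $\tau_M^{2/3}$. Long time scales still arise without tuning, but doubling them requires synapses that are almost six times more persistent.

As an illustration, take $c=2$, for which $a=1/2$ and $g=\tau_M^{-2/5}$, and let single neurons relax in 10 ms. If $\tau_M$ is about a day, the asymptotic formula (12) gives a memory of roughly eight seconds. Reaching one minute requires a $\tau_M$ of about five months.

We have treated the Langevin equation (3), in which the synapses do not see the realized activity. Reference [2] also approximates this equation by a Hebbian rule, and recent work studies feedback through a global gain [10]. In those models the activity acts back on the effective matrix, and our theorems do not apply. We have also not treated asymmetric connections, the approach $c\downarrow c_{\rm crit}$, or $\tau_M$ of order $N^5$ and larger. It would be interesting to know whether activity-dependent plasticity can protect the slow eigenvectors from rotation.

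## Appendix A: Reduction to two operators

In this appendix time is measured in units of $1/g$. The process $K(t)$ is reversible, with Dirichlet form
$$
\frac{c^2}{N\tau_Mg^3}\,\mathbb E|\nabla\phi|^2=\frac2n\,\mathbb E|\nabla\phi|^2 .
$$
Let $-\mathcal D_N$ be its generator, acting entrywise on matrix-valued functions.

Suppose that $F$ is covariant and that $K$ is diagonal with distinct entries. Conjugating by diagonal sign matrices shows that $F(K)$ is diagonal, so $KF=FK$. An infinitesimal rotation in the $(i,j)$ plane shows that the derivative of $F$ in the unit direction $(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})/\sqrt2$ has Frobenius norm $|f_i-f_j|/|k_i-k_j|$. Adding the diagonal directions gives Eq. (6).

Since $\dot U=-KU$, reversibility and the Feynman–Kac formula give, for covariant $F$,
$$
\begin{aligned}
\mathbb E\big[U(t)F(K(0))\,\big|\,K(t)\big]&=e^{-tH_N}F,\\
\mathbb E\big[U(t)F(K(0))U(t)^{\mathsf T}\,\big|\,K(t)\big]&=e^{-2t\widetilde H_N}F.
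\end{aligned}\tag{A1}
$$
In the second line the potential is $F\mapsto KF+FK=2KF$. Because $K\ge0$, we have $\|U\|_{\rm op}\le1$. Hence the matrices $e^{-tH_N}I$ and $e^{-t\widetilde H_N}I$ have operator norm at most one.

The first line of (A1) gives the formula for $\chi$. Integrating over past inputs and using the second line gives
$$
\mathbb E\big[x(0)x(0)^{\mathsf T}\,\big|\,K(0)\big]=\frac2g\int_0^\infty e^{-2t\widetilde H_N}I\,dt=\frac1g\widetilde H_N^{-1}I.
$$
The integral converges by Lemma 3 below. Given $K(0)$, the future of $K$ is independent of $x(0)$. Applying the first line of (A1) once more gives the formula for $C$ in Eq. (7).

## Appendix B: Spectral density near the wall

From now on we assume (8) and take $N$ large. Constants implied by $\lesssim$ do not depend on $N$, $z$ or $t$, and $\|\cdot\|_q$ denotes the $L^q(P)$ norm. Put
$$
\nu^N=\frac1n\sum_i\delta_{k_i},\qquad r_z(k)=\frac1{k+z},\qquad m(z)=\nu^N(r_z).
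$$

**Lemma 1.** *There is $\delta>0$ such that, for every finite $q\ge1$:*

*(a) $\|m(z)\|_q\lesssim z^{-1/2}$ for $z\ge1$.*

*(b) $P\big(\sqrt z\,m(z)\notin[\frac12,2]\big)\lesssim z^{-q}$ for $1\le z\le\delta/g$.*

*(c) $\nu^N(\varphi)\to\nu_b(\varphi)$ in $L^q$ whenever $(1+k)\varphi$ is bounded and continuous on $[0,\infty)$.*

*Proof.* We bound high moments of a loop equation, in the spirit of Ref. [11].

*Step 1: the trace.* Let $\Pi_0=2(N^{-1}\operatorname{Tr}A-1)/(a^2c^2)$. The potential in Eq. (2) has Hessian at least $N/c^2$ on a convex set. Such a measure satisfies the Poincaré and Gaussian concentration inequalities with variance $c^2/N$ [12]. Thus $\Pi_0$ has Gaussian tails about its mean on the scale $1/N$.

For $\xi=0$, integration by parts along dilations gives $\mathbb E\operatorname{Tr}A(A-I)=c^2(N+1)/2$. The second spectral moment is therefore bounded. By Eq. (4), the first converges to $\int\alpha\rho\,d\alpha=1+c^2a^2/2$, so $\mathbb E\Pi_0\to1$.

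For $\xi>0$, shift $A$ by $\sqrt\xi\,I$ in the partition function and apply Jensen's inequality. This gives $P_\xi\le e^{O(N^2\sqrt\xi)}P_0$. Since $\xi\to0$, the Gaussian tails imply $\mathbb E\Pi_0\to1$ in this case too.

*Step 2: the loop equation.* Let $\sigma=\xi/(ag^{3/2})$, which tends to $2b^{3/2}$. The eigenvalues of $K$ have joint density proportional to
$$
\prod_{i<j}|k_i-k_j|\;\exp\Big[-\frac N{2c^2}\sum_i(gk_i-1)^2-n\sigma\sum_ik_i^{-1}\Big].
$$
Take $n^{-2}\le z\le1/g$, and integrate by parts along $X=\sum_ik_ir_z(k_i)\,\partial_i$. There is no boundary term, since the $i$th coefficient vanishes at $k_i=0$. For test functions $G$ we get
$$
\mathbb E[WG]=-\frac2{n^2}\,\mathbb E[XG],\qquad W=Y-\Pi, \tag{B1}
$$
where, with $y=\sqrt z\,m(z)$,
$$
Y=y^2+\frac zn\,\nu^N(r_z^2)+2\sigma\,\nu^N(r_z/k),\qquad
\Pi=\Pi_0-\frac{2gz}{a^2c^2}+\frac{2(1+gz)}{ac^2}\sqrt{gz}\;y .
$$

The logarithmic derivatives of $r_z(k_i)$ and $1/k_i$ along $X$ are at most $1/z$ in absolute value. Also $|X\Pi_0|\lesssim g\le1/z$. Hence $|XW|\lesssim(1+Y)/z$. Since $|\Pi-\Pi_0|\lesssim1+\sqrt Y$, we also have $Y\lesssim1+|W|+|\Pi_0|$.

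Choose $G=W^{q-1}$ with $q$ even. Hölder's inequality gives $\|W\|_q^2\lesssim(1+\|W\|_q)/(n^2z)$. Therefore
$$
\|W\|_q\lesssim(n^2z)^{-1/2},\qquad\|Y\|_q\lesssim1. \tag{B2}
$$
This proves (a) for $z\le1/g$. For larger $z$, use $m(z)\le N/(nz)\le1/(a\sqrt z)$.

*Step 3: proof of (b).* Put $\theta=\sigma m(0)$, so that $\sigma\nu^N(r_z/k)=(\theta-\sigma m(z))/z$. At $z=1$, Eq. (B2) gives $\|\theta\|_q\lesssim1$. For $1\le z\le\delta/g$,
$$
|y^2-1|\le\Big(|W|+|\Pi_0-\mathbb E\Pi_0|+\frac y{n\sqrt z}+\frac{2\theta}z\Big)+\big(o(1)+O(\sqrt\delta)\big)(1+y).
$$
The first bracket has $L^q$ norm $\lesssim z^{-1/2}$. If $y\notin[\frac12,2]$, the left side is at least $(1+y)/2$, and for small $\delta$ the bracket must then exceed $1/4$. Markov's inequality gives (b).

*Step 4: proof of (c).* The random finite measures $\nu^N/(1+k)$ are tight by (a), because $\int_{k>z}k^{-1}d\nu^N\le2m(z)$. Take any subsequential limit in law, jointly with $\theta$. By (B2), the limit satisfies almost surely
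$$
\big(z^2m(z)-2b^{3/2}\big)^2=z^3-2\theta z^2+4b^3\qquad\text{for all }z>0 .
$$

If $b=0$, the right side can be nonnegative near zero only if $\theta=0$. Hence $m(z)=z^{-1/2}$.

If $b>0$, the analytic function in parentheses is negative near zero. It is positive for large $z$, since it is bounded below and its square diverges. The cubic therefore has a positive double root. Comparing its linear and constant coefficients shows that it equals $(z-2b)^2(z+b)$.

In both cases
$$
m(z)=\frac{2b^{3/2}+(z-2b)\sqrt{z+b}}{z^2},
$$
which is the Stieltjes transform of $\nu_b$. This gives convergence in probability, and (a) upgrades it to $L^q$. ∎

## Appendix C: The limiting operator

**Lemma 2.** *The span $\mathcal T$ of the functions $r_z$, $z>0$, is dense in $\mathcal V$.*

*Proof.* Let $f\in\mathcal V$, and let $\omega_R$ rise linearly from $0$ at $R$ to $1$ at $2R$, being constant elsewhere. Then
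$$
(f\omega_R)[k,k']=\omega_R(k)f[k,k']+f(k')\,\omega_R[k,k'],\qquad|\omega_R[k,k']|\lesssim\frac1{R+k}.
$$
Thus $f\omega_R\to0$ in $\mathcal V$, and we may assume that $f$ has bounded support.

For $1\le\lambda\le2$, the density of $\nu_b$ at $k/\lambda$ is at most four times its value at $k$. The dilations $f\mapsto f(\lambda\,\cdot)$ are therefore uniformly bounded and strongly continuous on $\mathcal V$. Averaging them against a smooth bump just to the right of $\lambda=1$ gives an approximation $h$ that is smooth on $[b,\infty)\setminus\{0\}$. If $b>0$, then $h\in C_c^1[b,\infty)$.

If $b=0$, differentiate the average. The resulting kernel has mean zero, so Cauchy–Schwarz gives
$$
h'(k)^2\lesssim\frac1k\iint_{[k,2k]^2}f[\cdot,\cdot]^2\,d\nu_0\,d\nu_0,
$$
with a constant depending on the bump. Integrating in $k$ shows that $h'\in L^2(dk)$. For any absolutely continuous $\varphi$, we also have
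$$
\mathcal E(\varphi)\le2\int_0^\infty dv\,\varphi'(v)^2\iint_{k<v<k'}\frac{\nu_0(dk)\,\nu_0(dk')}{k'-k}=\int_0^\infty\varphi'(v)^2\,dv .
$$
Approximating $h'$ in $L^2(dk)$ by continuous functions on a fixed bounded interval now approximates $h$ in $\mathcal V$. Hence $C_c^1[0,\infty)$ is dense for every $b$.

Finally, a function in $C^1_c[0,\infty)$ has the form $p(r_1)$ with $p\in C^1[0,1]$ and $p(0)=0$. For all such $p$, we have $\|p(r_1)\|_{\mathcal V}\le\|p'\|_\infty\|r_1\|_{\mathcal V}$. By Weierstrass's theorem we may take $p$ to be a polynomial. The powers of $r_1$ are multiples of the $z$-derivatives of $r_z$ at $z=1$, so they lie in the closure of $\mathcal T$. ∎

We can now prove the statements in Theorem 1 that concern only the limit.

*Discreteness.* On an interval $J$, with $f_J$ the $\nu_b$-mean of $f$,
$$
\int_J(f-f_J)^2\,d\nu_b\le\frac{|J|^2}{2\nu_b(J)}\iint_{J\times J}f[\cdot,\cdot]^2\,d\nu_b\,d\nu_b .
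$$
For $J\subset[b,R]$ we have $\nu_b(J)\gtrsim|J|^{3/2}$, while $\int_{k>R}f^2d\nu_b\le\|f\|_{\mathcal V}^2/R$. The unit ball of $\mathcal V$ is thus uniformly approximated in $L^2(\nu_b)$ by step functions on a finite partition. The embedding is compact, and the spectrum is discrete.

*Bounds.* Clearly $E_b\ge b$. For $b\le1$, integrate the inequality $f(k)^2\le18f[k,k']^2+k'f(k')^2$ over $k\le2<k'\le3$. Uniformly in $b\le1$, the mass $\nu_b[0,2]$ is bounded above and $\nu_b(2,3]$ is bounded below. Together with $f^2\le kf^2$ for $k>2$, this gives $E_b\gtrsim1$.

Next let $f=H^{-1}1$ and $S=\widetilde H^{-1}1$, so that $T_b=\langle f,S\rangle/\langle1,S\rangle$. From $H/2\le\widetilde H\le H$ we get $E_b\|f\|^2\le\langle1,f\rangle\le\langle1,S\rangle$ and $E_b\|S\|^2\le2\langle1,S\rangle$. Hence $T_b\le\sqrt2/E_b$.

*Positivity.* Both forms are Dirichlet forms with an everywhere positive jump kernel, so their semigroups improve positivity. Thus $f,S>0$, and $H$ has a simple ground state $\psi>0$. It follows that $T_b>0$. The coefficients of $e^{-E_bt}$ in $\mathcal X_b$ and $\mathcal C_b$ are $\langle1,\psi\rangle^2$ and $\langle1,\psi\rangle\langle\psi,S\rangle$, and both are positive.

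*Large $b$.* Rescale $k$ by $b$. Then $H/b$ and $\widetilde H/b$ have forms $\int kh^2d\nu_1+\epsilon\,\mathcal E(h)$ on $L^2(\nu_1)$, with $\epsilon=b^{-5/2}$ and $\epsilon=b^{-5/2}/2$ respectively. Trial functions supported near $k=1$ give $E_b/b\to1$.

The maximizer $h$ of $2\int h\,d\nu_1-\int kh^2d\nu_1-\epsilon\mathcal E(h)$ does at least as well as $1/k$. This gives $\int k(h-1/k)^2d\nu_1\le\epsilon\,\mathcal E(1/k)\to0$. Therefore
$$
bT_b\to\frac{\int k^{-2}d\nu_1}{\int k^{-1}d\nu_1}=\frac{1/4}{3/4}=\frac13 .
$$

## Appendix D: Convergence of the correlation function

Let $L_N$ denote either $H_N$ or $\widetilde H_N$, and let $L$ be the corresponding limit operator. We first show that rare configurations cannot produce a long tail. The method is that of weak Poincaré inequalities [13].

**Lemma 3.** *For every $q\geq1$ and all $t>0$, we have $\|e^{-tL_N}I\|^2\lesssim\min(t^{-1/2},t^{-q})$.*

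*Proof.* Since $L_N\ge K$ and $e^{-v}\le1/(1+v)$, we have $\langle I,e^{-tL_N}I\rangle\le t^{-1}\mathbb E\,m(1/t)$. Lemma 1(a) then gives the bound for $t\le1$.

For large times, we claim that every covariant $F$ with $|f_i|\le1$ satisfies
$$
\|F\|^2\lesssim z^{3/2}\langle F,L_NF\rangle+z^{-q}\qquad\text{for all }z\ge1. \tag{D1}
$$

Put $\lambda=400$, and suppose first that $\lambda^2z\le\delta/g$. Let $\Omega$ be the event that $\sqrt v\,m(v)\in[\frac12,2]$ for $v=z,\lambda z,\lambda^2z$. Comparing integrands gives
$$
\lambda z\,m(\lambda z)\le2z\,m(z)+\nu^N(z,\lambda^2z]+2\lambda z\,m(\lambda^2z).
$$
On $\Omega$, it follows that $\nu^N(z,\lambda^2z]\ge2\sqrt z$. Also $\nu^N[0,z]\le2z\,m(z)\le4\sqrt z$. For $k_i\le z<k_j\le\lambda^2z$,
$$
f_i^2\le2\lambda^4z^2\left(\frac{f_i-f_j}{k_i-k_j}\right)^2+\frac2z\,k_jf_j^2 .
$$
Sum over these pairs, and use $f_i^2\le k_if_i^2$ when $k_i>z$. By Eq. (6), the contribution of $\Omega$ to $\|F\|^2$ is $\lesssim z^{3/2}\langle F,L_NF\rangle$.

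Off $\Omega$, use $n^{-1}\sum f_i^2\le2m(1)+n^{-1}\sum k_if_i^2$. Lemma 1(a,b) and Cauchy–Schwarz give $\mathbb E[m(1)\mathbf 1_{\Omega^c}]\lesssim z^{-q}$. This proves (D1) in the first range.

Now suppose that $\lambda^2z>\delta/g$. Let $\bar F=\mathbb EF$, which is a multiple of $I$. The Poincaré inequality quoted in Appendix B reads
$$
\|F-\bar F\|^2\le\tfrac12ac^2g^{-3/2}\langle F,\mathcal D_NF\rangle .
$$
The matrix $K_1=\min(K,I)$ satisfies $\mathbb EK_1\ge I/2$, by Lemma 1(a) and $n/N\to0$. Thus
$$
\tfrac12\|\bar F\|^2\le\langle\bar F,K_1\bar F\rangle\le2\langle F,KF\rangle+2\|F-\bar F\|^2 .
$$
Since $g^{-3/2}\lesssim z^{3/2}$, we again obtain (D1).

By Appendix A, (D1) applies to $F_t=e^{-tL_N}I$. Since $\frac d{dt}\|F_t\|^2=-2\langle F_t,L_NF_t\rangle$, Gronwall's inequality gives
$$
\|F_t\|^2\lesssim e^{-\beta(t-1)z^{-3/2}}+z^{-q}\qquad(t\ge1)
$$
for some $\beta>0$. Take $z=t^{1/3}$, and recall that $q$ is arbitrary. ∎

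The next lemma is a convergence of quadratic forms in the style of Mosco [14].

**Lemma 4.** *For $s,s'>0$,*
$$
\langle I,(L_N+s)^{-1}I\rangle\to\langle1,(L+s)^{-1}1\rangle,
$$
$$
\big\langle(H_N+s)^{-1}I,(\widetilde H_N+s')^{-1}I\big\rangle\to\big\langle(H+s)^{-1}1,(\widetilde H+s')^{-1}1\big\rangle .
$$

*Proof.* The function $F_N=(L_N+s)^{-1}I$ maximizes
$$
\mathcal J_N(F)=2\langle I,F\rangle-\langle F,(L_N+s)F\rangle .
$$
The maximum equals $\langle I,F_N\rangle=\langle F_N,(L_N+s)F_N\rangle\le\mathbb E\,m(s)$, which is bounded. Define $\mathcal J$ on $\mathcal V$ in the same way, and call its maximizer $f_*$.

*Lower bound.* Since $r_z[k,k']=-r_z(k)r_z(k')$, Eq. (6) gives
$$
\langle r_z(K),\mathcal D_N\,r_{z'}(K)\rangle=\mathbb E\big[\nu^N(r_zr_{z'})^2+n^{-1}\nu^N(r_z^2r_{z'}^2)\big].
$$
By Lemma 1(c), $\mathcal J_N(\varphi(K))\to\mathcal J(\varphi)$ for every $\varphi\in\mathcal T$. Lemma 2 then gives $\liminf\max\mathcal J_N\ge\max\mathcal J$.

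*Upper bound.* Let $f_i$ be the entries of $F_N$. For continuous $\varphi$ and $\Psi$ of compact support, set
$$
\ell_N(\varphi)=\frac1n\,\mathbb E\sum_if_i\,\varphi(k_i),\qquad
\ell'_N(\Psi)=\frac1{n^2}\,\mathbb E\sum_{i\ne j}\frac{f_i-f_j}{k_i-k_j}\,\Psi(k_i,k_j).
$$
By Cauchy–Schwarz and Lemma 1(c), every subsequence has a further subsequence along which these converge vaguely to measures $f\,\nu_b$ and $D\,\nu_b\otimes\nu_b$, with
$$
\int(k+s)f^2d\nu_b\le\liminf\langle F_N,(K+s)F_N\rangle,\qquad
\iint D^2d\nu_b\,d\nu_b\le\liminf\langle F_N,\mathcal D_NF_N\rangle .
$$

To identify $D$, take $\Psi=(k-k')\varphi_1(k)\varphi_2(k')$. Then
$$
\ell'_N(\Psi)=\frac1n\,\mathbb E\sum_if_i\big[\varphi_1(k_i)\,\nu^N(\varphi_2)-\varphi_2(k_i)\,\nu^N(\varphi_1)\big].
$$
Because $\|F_N\|$ is bounded, Lemma 1(c) allows us to replace $\nu^N$ by $\nu_b$ here with a vanishing error. Hence $(k-k')D=f(k)-f(k')$ almost everywhere, and $f\in\mathcal V$.

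The eigenvalues above $z$ contribute at most $[2\,\mathbb Em(z)\,\langle F_N,KF_N\rangle]^{1/2}\lesssim z^{-1/4}$ to $\langle I,F_N\rangle$. Thus $\langle I,F_N\rangle\to\int f\,d\nu_b$ along the subsequence, and $\limsup\max\mathcal J_N\le\mathcal J(f)\le\max\mathcal J$. This proves the first limit.

*Inner products.* For $\varphi\in\mathcal T$,
$$
s\,\|F_N-\varphi(K)\|^2\le\max\mathcal J_N-\mathcal J_N(\varphi(K))\to\mathcal J(f_*)-\mathcal J(\varphi).
$$
The right side is arbitrarily small when $\varphi$ is close to $f_*$ in $\mathcal V$. Approximate both resolvents in this way. The inner product of the approximations converges by Lemma 1(c), which gives the second limit. ∎

*Completion of the proof of Theorem 1.* The functions $\langle I,e^{-tH_N}I\rangle$ are positive and decreasing. By Lemma 4, their Laplace transforms converge to that of the continuous function $\mathcal X_b$. They therefore converge for every $t>0$.

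For the correlation function, let $S_N=\widetilde H_N^{-1}I$ and $\mathcal C^N(t)=\langle e^{-tH_N}I,S_N\rangle$. Writing resolvents as time integrals and applying Lemma 3 gives
$$
\|S_N\|+\langle I,S_N\rangle\lesssim1,\qquad\|S_N-(\widetilde H_N+s')^{-1}I\|\lesssim s',\qquad|\mathcal C^N(t)|\lesssim t^{-2}\quad(t\ge1).
$$
Letting $s'\to0$ in Lemma 4 shows that the Laplace transform of $\mathcal C^N$ converges to that of $\mathcal C_b$. Since $H_N\le2\widetilde H_N$, we also have
$$
\Big|\frac d{dt}\mathcal C^N(t)\Big|\le\|H_N^{1/2}e^{-tH_N}I\|\,\|H_N^{1/2}S_N\|\le t^{-1/2}\|e^{-tH_N/2}I\|\sqrt{2\langle I,S_N\rangle}\lesssim t^{-3/4}.
$$
The functions $\mathcal C^N$ are thus bounded and equicontinuous, with a common integrable tail bound. By the Arzelà–Ascoli theorem and uniqueness of Laplace transforms, they converge to $\mathcal C_b$ uniformly and in $L^1$. Equation (7) and Appendix C now give the theorem. ∎

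## Appendix E: Solution for the hard wall

Let $b=0$, so that $\int r_{w^2}\,d\nu_0=1/w$. For $f\in\mathcal V$, the function
$$
\Phi(w)=\int\frac{f(k)}{k+w^2}\,\nu_0(dk)
$$
is analytic for $\operatorname{Re}w>0$. We claim that there is a real number $f_0$ such that
$$
\mathcal E(f,r_{w^2})=\frac{\Phi'(w)}{w^2}+\frac{f_0}{w^4}\qquad\text{for all }w>0. \tag{E1}
$$

For $f=r_{v^2}$, we have $\Phi=1/[vw(v+w)]$, and the left side equals $\Phi^2$. Differentiation verifies (E1) with $f_0=f(0)=v^{-2}$. By linearity, (E1) holds on $\mathcal T$. Setting $w=1$ expresses $f_0$ through functionals that are continuous on $\mathcal V$. Lemma 2 therefore extends (E1) to all of $\mathcal V$.

Now take $f=(H+s)^{-1}1$ with $s\ge0$. Then $\widehat{\mathcal X}=\int f\,d\nu_0$ is the left side of Eq. (10). Testing $(H+s)f=1$ against $r_{w^2}$ gives
$$
\widehat{\mathcal X}+(s-w^2)\Phi+\frac{\Phi'}{w^2}+\frac{f_0}{w^4}=\frac1w .
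$$
With $\Theta=w^5/5-sw^3/3$, this becomes
$$
\frac d{dw}\big(\Phi e^{-\Theta}\big)=\big(w-\widehat{\mathcal X}w^2-f_0w^{-2}\big)e^{-\Theta}. \tag{E2}
$$

By analytic continuation, (E2) holds throughout $\operatorname{Re}w>0$. At both ends of $\gamma$, the function $\Phi$ is bounded and $e^{-\Theta}\to0$. Integrating along $\gamma$ gives
$$
J_1=\widehat{\mathcal X}J_2+f_0J_{-2}.
$$
Both unknowns are real. Multiplying by $\overline{J_{-2}}$ and taking imaginary parts eliminates $f_0$ and gives Eq. (10).

The numerator and denominator in Eq. (10) extend to entire functions of $s$. Their Taylor coefficients follow from $J_m'=J_{m+3}/3$ and
$$
J_m(0)=\big(e^{2\pi i(m+1)/5}-1\big)\,5^{(m-4)/5}\,\Gamma\Big(\frac{m+1}5\Big).
$$
This formula holds for $m>-1$ by pulling $\gamma$ to the origin, and for $m=-2$ by analytic continuation in $m$. It shows that the denominator is nonzero at $s=0$, and that
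$$
\widehat{\mathcal X}(0)=5^{-1/5}\,\frac{\sin(2\pi/5)}{\sin(\pi/5)}\,\frac{\Gamma(2/5)}{\Gamma(3/5)} .
$$

Rescaling $k$ by $2^{-2/5}$ turns $\widetilde H$ into $2^{-2/5}H$ and multiplies $\nu_0$ by $2^{-1/5}$. Hence $\mathcal C_0(0)=2^{1/5}\widehat{\mathcal X}(0)$, which is Eq. (11). Finally, $H$ has discrete spectrum and $\langle1,\psi\rangle>0$, so the eigenfunction expansion of $\widehat{\mathcal X}(s)$ has its rightmost pole at $-E_0$. This proves Theorem 2. ∎

The decimal value of $E_0$ in the main text comes from summing these series. The denominator of Eq. (10) is proportional to
$$
1+1.0796\,s-0.1801\,s^2+0.2803\,s^3-0.0075\,s^4+0.0136\,s^5+0.0074\,s^6+\cdots .
$$
Its first negative zero is at $s\approx-0.732$, where the numerator does not vanish.
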